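\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathrm E}

\begin{document}
\begin{center}
{\bf\textsc{Upper and Lower Class Functions for Arbitrary Estimators\\
in Regular and Non-regular Single Server Queues}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the sequences $r_n\downarrow0$ for which some estimator of a real parameter is almost surely eventually within $r_n$ of the truth. The observations are independent and identically distributed, as are the customer records of a $GI/G/1$ queue. The model need not be smooth. We assume that it is finite dimensional in the Hellinger metric, that the parameter has a uniform Hellinger modulus, and that Hellinger distances do not come only from very large likelihood ratios. Outside a null set of parameter values the question is decided by the series $\sum n^{-1}\alpha_n\log(e/\alpha_n)$, where $\alpha_n$ is a least error probability for the fixed sample size $n$. In general $\alpha_n$ is a Bayes risk on a subset of the parameter space. In location models it is the minimax risk. Explicit tests follow for the $M/M/1$ queue and for three non-regular queues.
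\end{abstract}

\textbf{Key Words:} $GI/G/1$ queue, Upper and lower classes, Non-regular estimation, Almost sure efficiency, Hellinger distance, Chernoff information.

\medskip
\textbf{AMS subject classifications} 60F15, 60K25, 62F12, 62C20

\section{Introduction}\label{sec:1}
A queueing model can be used only after its arrival and service rates have been estimated. Clarke (1957) treated the $M/M/1$ queue by maximum likelihood, and Wolff (1965) treated birth and death queues. For $GI/G/1$ queues built from exponential families, Basawa and Prabhu (1988) established asymptotic normality of the maximum likelihood estimator (MLE), and Acharya (1999) bounded the error of the normal approximation. Acharya and Singh (2020) turned to almost sure behaviour. Following Jain, Jogdeo and Stout (1975), they state Kolmogorov's integral test for the MLE. Following Davis (1969), they also characterize its upper class functions $h$ by the convergence of
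\[
\int^\infty \frac{\log\log T}{T}\,P\{I^{1/2}(\hat\theta_T-\theta_0)>h(T)\}\,dT ,
\]
where $I$ is the Fisher information at time $T$. This criterion settles a question about the whole path from probabilities at single times.

These results concern one estimator in a smooth model. If service times are uniform, or their density has a jump, the MLE is not asymptotically normal and need not be efficient (Ibragimov and Has'minskii (1981)). One then wants to know which error bounds can be guaranteed by any estimator at all. The closest published work that we know is that of Farrell (1964), on sequential tests in exponential families, and of Duchi and Haque (2024). The latter prove a time-uniform lower bound of order $(n^{-1}\log\log n)^{1/2}$ for arbitrary estimators when the Kullback--Leibler divergence is locally quadratic. Their bound is sharp up to a constant factor in typical regular models. For a fixed sample size, the best error probabilities in location models were studied by Huber (1968) and Sievers (1978), and in non-regular cases by Hayashi (2002).

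Let $r_n>0$ be non-increasing with limit zero, and let $T_n$ estimate $g(\theta)$ from $n$ observations. We place $(r_n)$ in the upper class of $(T_n)$ at $\theta$ if
\[
P_\theta\{|T_n-g(\theta)|>r_n\ \text{i.o.}\}
\]
is $0$, and in the lower class if it is $1$. The absolute value is needed, because a biased estimator can satisfy any one-sided bound.

We show that a criterion of Davis's type describes exactly what the best estimator can do, in regular and non-regular models alike. Under Conditions C1--C3 below, Theorem \ref{thm1} identifies, up to a null set, the parameter values at which $(r_n)$ can be made an upper class function. The criterion involves only fixed-sample risks. Nuisance parameters are allowed, and nothing beyond monotonicity is asked of $r_n$. Theorem \ref{thm2} treats location models, which include unknown rates after taking logarithms. There the criterion is a single series, and the optimal law of the iterated logarithm is given by the Chernoff information. Section \ref{sec:4} contains explicit tests. The results of Acharya and Singh (2020) are not used in the proofs.

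The main difficulty is the lower bound. An estimator may use the order of the data to make its errors at different times fall on the same sample paths. We show that it gains nothing in this way. A sample which forces an error is typically abnormal in each of its sufficiently long final segments. Forced errors of probability $\alpha_n$ therefore rarely overlap at distances much greater than $n/\log(1/\alpha_n)$, and this accounts for the logarithmic weight.

\section{The Estimators and Their Risks}\label{sec:2}
Let $X_1,X_2,\dots$ be independent with common law $P_\theta$. We assume that $P_\theta$ has a jointly measurable density $f_\theta(x)$ with respect to a $\sigma$-finite measure $dx$. An estimator is any sequence of real measurable functions $T_n(X_1,\dots,X_n)$. It may also use an independent randomization whose law does not depend on $\theta$.

In a $GI/G/1$ queue with independent sequences of interarrival times $u_i$ and service times $v_i$, this covers the following sampling rules, at any load.

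\medskip\noindent
Rule 1. Observe until $n$ interarrival times are complete, and estimate a parameter of their law. Here $X_i=u_i$, and the service times act as a randomization.

\medskip\noindent
Rule 2. Observe until the $n$th departure, and estimate a parameter of the service law. Here $X_i=v_i$, and the arrivals act as a randomization.

\medskip\noindent
Rule 3. Use the records $X_i=(u_i,v_i)$ of $n$ customers, and estimate a joint parameter such as the traffic intensity.

\medskip
Let $\Theta\subset\mathbb R^d$ be bounded and open, and let $\mu$ be Lebesgue measure on $\Theta$, normalized to have mass one. Put
\[
H^2(\theta,\theta')=\tfrac12\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2dx .
\]
We assume that $H$ is a metric inducing the usual topology, and write $B(\theta,\eps)$ for its closed balls in $\Theta$. The function $g:\Theta\to\mathbb R$ is bounded, and its modulus
\[
\omega(\eps)=\sup\{|g(\theta)-g(\theta')|:H(\theta,\theta')\le\eps\}
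\]
is assumed positive, with $\omega(0+)=0$. The following conditions involve a constant $D\ge2$.

\medskip\noindent
\textbf{Condition C1:} $\mu B(\theta,2\eps)\le D\,\mu B(\theta,\eps)$ for all $\theta$ and $\eps>0$.

\medskip\noindent
\textbf{Condition C2:} For all small $\eps$, uniformly for $\theta$ in compact subsets of $\Theta$, the ball $B(\theta,D\eps)$ contains a ball of radius $\eps$ on which $g\ge g(\theta)+\omega(\eps)$, and one on which $g\le g(\theta)-\omega(\eps)$.

\medskip\noindent
\textbf{Condition C3:} Whenever $H(\theta,\theta')\le1/D$,
\[
\int_{\{f_{\theta'}\le Df_\theta\}}(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2dx\ge H^2(\theta,\theta')/D .
\]

Conditions C1 and C2 hold if $\Theta$ is a box, $g$ is linear and non-zero, and $H(\theta,\theta')\asymp\sum_i|\theta_i-\theta_i'|^{\gamma_i}$ with $\gamma_i>0$. Indeed, balls are then comparable to boxes with sides $\eps^{1/\gamma_i}$. Regular coordinates have $\gamma_i=1$, and the location of a jump has $\gamma_i=1/2$.

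Condition C3 holds if the ratios $f_{\theta'}/f_\theta$ are bounded. It holds for every symmetric location density, since a reflection interchanges the two densities. It also holds for a minimal exponential family on a box whose closure is interior to the natural parameter space, since Markov's inequality gives $P_{\theta'}(f_{\theta'}>2f_\theta)=O(H^4)$. It fails for a purely one-sided edge, such as the uniform law on $[0,\theta]$, and such models are not covered here.

For a Borel set $E\subset\Theta$ define the fixed-sample risks
\[
\alpha(n,r,E)=\inf_T\int_EP_\theta\{|T(X_1,\dots,X_n)-g(\theta)|>r\}\,\mu(d\theta),
\qquad \alpha_n(E)=\alpha(n,r_n,E).
\]
Let $\Psi(x)=x\log(e/x)$ on $[0,1]$, with $\Psi(0)=0$, and let $\Psi(x)=1$ for $x>1$. Put
\begin{equation}\label{series}
S(E)=\sum_{n\ge1}\frac{\Psi(\alpha_n(E))}{n}.
\end{equation}
The function $\Psi$ is non-decreasing and subadditive. So convergence is unaffected if the risks are multiplied by bounded factors which stay away from zero, or are changed by $O(e^{-n^c})$. Let $\Theta_r$ be the essential union of the sets with $S(E)<\infty$. Thus $\Theta_r$ is a countable union of such sets, and it contains each of them up to a null set.

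Unless indicated otherwise, $c$ and $C$ are positive constants depending only on $D$. We use two known facts. First, under C1, nearby balls of comparable radii have comparable measures, a ball of radius $K\eps$ contains at most $C_K$ points at mutual distances at least $\eps$, and Lebesgue's density theorem holds for these balls (Heinonen (2001), Chapters 1 and 10). Second, this packing bound implies that there are estimators $\tilde\theta_n$ with
\begin{equation}\label{birge}
\sup_\theta P_\theta\{H(\tilde\theta_n,\theta)>\eps\}\le Ce^{-cn\eps^2}\qquad(n\ge1,\ \eps>0);
\end{equation}
see Le Cam (1973) and Birg\'e (1983, 2006).

Write $E'\Subset E$ if $E'\subset E$ and, for all small $\eps$ and uniformly in $\theta\in E'$, there are Borel sets $B^\pm(\theta,\eps)\subset E\cap B(\theta,D\eps)$ such that
\begin{equation}\label{balls}
\pm(g-g(\theta))\ge\omega(\eps)\ \text{on }B^\pm(\theta,\eps),\qquad
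\mu B^\pm(\theta,\eps)\ge c_0\,\mu B(\theta,\eps).
\end{equation}
Here $c_0>0$ is a small constant depending on $D$. By C2, the density theorem and Egorov's theorem, every $E$ of positive measure has a subset $E'\Subset E$ of positive measure. In particular the level sets of $g$ are null.

Call a pair $(\theta,\theta')$ \emph{$r$-separated} if $g(\theta')-g(\theta)>2r$. For large $n$ let $h_n$ be the infimum of $H$ over the $r_n$-separated pairs. Then $h_n>0$ and $h_n\downarrow0$. Put
\[
I_k=\{n:2^k\le n<2^{k+1}\},\qquad \eps_k=h_{2^{k+2}},\qquad \ell_k=2^k\eps_k^2 .
\]

Let $\PP$ be the joint law of $\theta\sim\mu$ and the observations. An \emph{$(n,r)$-matching} on $E$ is a finite measure $\nu(d\theta,d\theta',dx)$, where $\theta,\theta'\in E$ and $x$ is a sample of size $n$, with two properties. It is concentrated on $r$-separated pairs, and each of its marginals in $(\theta,x)$ and in $(\theta',x)$ is at most $\PP$. We write $|\nu|$ for its mass. Its \emph{load} $F(\theta,x)\le2$ is the density of the sum of the two marginals with respect to $\PP$. Matchings are a form of the integrated two-point method of Ziv and Zakai (1969).

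Finally, for laws $P,Q$ with densities $p,q$ and Hellinger distance $H$, put
\[
J(P,Q)=\sup_{0<s<1}\Big(1-\int p^{1-s}q^s\,dx\Big).
\]
Then $-\log(1-J)$ is the information number of Chernoff (1952). The bracket is concave and non-negative, and equals $H^2$ at $s=1/2$. Hence $H^2\le J\le2H^2$. We shall also use the standard bound
\begin{equation}\label{lecam}
|P^n\wedge Q^n|\ge\tfrac12(1-H^2)^{2n}\ge\tfrac12e^{-4nH^2}\qquad(H^2\le\tfrac12).
\end{equation}

\section{Upper class and lower class functions for arbitrary estimators}\label{sec:3}
Conditions C1--C3 are assumed throughout this section.

\begin{lem}\label{lem1}
Every $(n,r)$-matching $\nu$ on $E$ satisfies, for every estimator $T$ and $\eps>0$,
\begin{equation}\label{cover}
|\nu|\le\int F\,1\{|T-g(\theta)|>r\}\,d\PP,\qquad
\nu\{H(\theta,\theta')>\eps\}\le Ce^{-cn\eps^2}.
\end{equation}
In particular $|\nu|\le2\alpha(n,r,E)$. Conversely, there are a matching $\nu$, invariant under permutations of the sample, and an estimator whose integrated error probability on $E$ is $2|\nu|$.
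\end{lem}

\begin{lem}\label{lem2}
For large $n$ we have $\alpha_n(E)\le Ce^{-cnh_n^2}$. There is a constant $K_1$, depending only on $D$, such that if $\mu(E)>0$ and $\sum\alpha_n(E)/n<\infty$, then
\begin{equation}\label{crude}
\ell_k\to\infty,\qquad \sum_k\ell_ke^{-K_1\ell_k}<\infty .
\end{equation}
\end{lem}

\begin{lem}\label{lem3}
Let $P,Q$ be laws in the model, at distance $H>0$, and let $J=J(P,Q)$.

\emph{(i)} For every $\gamma>0$ there is $c_\gamma>0$ such that, if $H\le c_\gamma$, then for all $n$
\[
|P^n\wedge Q^n|\ge c_\gamma\exp(-nJ-\gamma nH^2).
\]

\emph{(ii)} There are $\eta,\delta_0>0$, depending only on $D$, with the following property. If $H\le1/D$, there are a function $\psi$ with $|\psi|\le C$ and a number $b$ such that, for all laws $P'$ and $Q'$ within $\delta_0H$ of $P$ and $Q$ respectively,
\[
\EE_{P'}\psi\le b-2\eta H^2,\qquad \EE_{P'}\psi^2\le CH^2,\qquad
Q'^{\,n}\Big\{\sum_{i\le n}\psi(X_i)\le nb\Big\}\le e^{-nJ-2\eta nH^2}.
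\]
\end{lem}

\begin{lem}\label{lem4}
Let $E'\Subset E$. For all large $k$ and all $n\in I_k$ there is an $(n,r_n)$-matching $\nu_n^*$ on $E'$, symmetric in the first $2^{k-1}$ observations, such that
\begin{equation}\label{recur}
\alpha_n(E')\le4|\nu_n^*|+Ce^{-\eta\ell_k}\alpha_n(E)+Ce^{-K_1\ell_k},
\end{equation}
and whose load satisfies
\begin{equation}\label{forget}
\EE_\theta(F_n^*\mid X_1,\dots,X_{n-j})\le Ce^{-cj\eps_k^2}\qquad(0\le j\le n/2).
\end{equation}
\end{lem}

\begin{lem}\label{lem5}
Suppose that, for some estimator and some $N$,
\begin{equation}\label{success}
P_\theta\{|T_n-g(\theta)|>r_n\text{ for some }n\ge N\}\le1/16\qquad(\theta\in E).
\end{equation}
Let $\nu_n$ be $(n,r_n)$-matchings on $E$ with loads $F_n$, let $w_n\ge0$, and put $W_k=\sum_{n\in I_k}w_nF_n$. Suppose that, for all large $k$ and almost all $\theta$, $W_k$ is symmetric in the first $2^{k-1}$ observations and $\EE_\theta W_k^2\le C_*\EE_\theta W_k$, with a fixed $C_*$. Then $\sum w_n|\nu_n|<\infty$.
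\end{lem}

\begin{thm}\label{thm1}
Assume C1--C3, and let $r_n\downarrow0$ be arbitrary.

\emph{(a)} There is an estimator for which $(r_n)$ belongs to the upper class at almost every $\theta\in\Theta_r$.

\emph{(b)} For every estimator, $(r_n)$ belongs to the lower class at almost every $\theta\in\Theta\setminus\Theta_r$.
\end{thm}

\begin{remark}
\begin{enumerate}
\item When $\alpha_n$ is of the order of a power of $1/\log n$, the factor $\log(e/\alpha_n)$ in \eqref{series} is of order $\log\log n$. This is the weight in Davis's criterion.
\item The estimator in (a) is revised only at deterministic times, and its errors are controlled by a union bound. This device goes back to Erd\H{o}s (1942); compare the stitching method of Howard et al.\ (2021). By (b), no other method attains a further upper class function on a set of positive measure.
\item Condition C3 is used only in (b).
\end{enumerate}
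\end{remark}

\begin{thm}\label{thm2}
Let $f_\theta(x)=f(x-\theta)$ be Lebesgue densities on $\mathbb R^d$, let $g$ be linear and non-zero, and assume C1--C3 on some open cube $\Theta$. Let $r_n\downarrow0$ and
\[
a_n=\inf_T\sup_{\theta\in\mathbb R^d}P_\theta\{|T(X_1,\dots,X_n)-g(\theta)|>r_n\}.
\]

\emph{(a)} If the series
\begin{equation}\label{davis}
\sum_{n\ge1}\frac{a_n}{n}\log\frac{e}{a_n}
\end{equation}
converges, some estimator has $(r_n)$ in its upper class at every $\theta\in\mathbb R^d$. If it diverges, every estimator has $(r_n)$ in its lower class at almost every $\theta$.

\emph{(b)} Put $J_n=\inf\{J(P_0,P_v):g(v)>2r_n\}$. The series converges if $\liminf nJ_n/\log\log n>1$, and diverges if $\limsup nJ_n/\log\log n<1$.

\emph{(c)} If $d=1$, $g(\theta)=\theta$ and $f$ is log-concave, then $a_n$ may be replaced in \eqref{davis} by $|P_0^n\wedge P_{2r_n}^n|$.
\end{thm}

\begin{proof}[Proof of Lemma \ref{lem1}]
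No number is within $r$ of both $g(\theta)$ and $g(\theta')$ when the pair is $r$-separated. This gives the first inequality. If $H(\theta,\theta')>\eps$, then $\tilde\theta_n$ is farther than $\eps/2$ from one of the two points. So the second inequality follows from \eqref{birge}.

For the converse put $\Pi_x(d\theta)=1_E(\theta)\prod_{i\le n}f_\theta(x_i)\,\mu(d\theta)$, which is finite for almost all $x$. The level sets of $g$ are null. Hence, when $\Pi_x\ne0$, there is a least $t=t(x)$ with
\[
\Pi_x\{g<t\}=\Pi_x\{g>t+2r\}.
\]
Call the common value $a(x)$. Where $a(x)>0$ put
\[
\nu(d\theta,d\theta',dx)=a(x)^{-1}\,1\{g(\theta)<t,\ g(\theta')>t+2r\}\,\Pi_x(d\theta)\Pi_x(d\theta')\,dx .
\]
This is a symmetric matching of mass $\int a$. The estimator $t+r$ has integrated error probability $2\int a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
The upper bound follows from Lemma \ref{lem1}, since all $r_n$-separated pairs have $H\ge h_n$.

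For the rest we need a general lower bound. Let $B_i^-,B_i^+\subset E$ have positive measure, and let every pair in $B_i^-\times B_i^+$ be $r_n$-separated. Suppose that no point belongs to more than $M$ of these sets. Then
\begin{equation}\label{pairs}
\sum_i\min(\mu B_i^-,\mu B_i^+)\inf_{B_i^-\times B_i^+}|P_\theta^n\wedge P_{\theta'}^n|\le2M\alpha_n(E),
\end{equation}
because
\[
M^{-1}\sum_i\min(\mu B_i^-,\mu B_i^+)\,\mu(d\theta\mid B_i^-)\,\mu(d\theta'\mid B_i^+)\,(P_\theta^n\wedge P_{\theta'}^n)(dx)
\]
is a matching.

Take $E'\Subset E$ of positive measure, and a maximal set of points $\theta_i\in E'$ at mutual distances at least $h_n$. Put $B_i^\pm=B^\pm(\theta_i,2h_n)$. The pairs are separated since $\omega(2h_n)>2r_n$, and their distances are at most $4Dh_n$. The overlap is bounded by C1. By \eqref{balls}, \eqref{lecam} and \eqref{pairs}, for large $n$,
\[
\alpha_n(E)\ge c\,\mu(E')\exp(-K_0nh_n^2),\qquad K_0=64D^2 .
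\]
For $n\in I_{k+2}$ we have $nh_n^2\le8\ell_k$. So the hypothesis gives $\sum e^{-8K_0\ell_k}<\infty$, and \eqref{crude} holds with $K_1=9K_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem3}]
(i) We use the tilting argument of Shannon, Gallager and Berlekamp (1967). The function $\Lambda(s)=\log\int p^{1-s}q^s$ is convex on $(0,1)$, and $-J-4H^4\le\Lambda\le0$ for small $H$. Fix $0<\delta<1/4$, and let $s$ minimize $\Lambda$ on $[\delta,1-\delta]$. Let $R$ have density proportional to $p^{1-s}q^s$, and put $Y=\sum_{i\le n}\log(q/p)(X_i)$. Then
\[
|P^n\wedge Q^n|=e^{n\Lambda(s)}\,\EE_R\exp\{-sY^+-(1-s)Y^-\}.
\]
Here $\EE_RY=n\Lambda'(s)$. Also $\mathrm{Var}_RY\le C_\delta nH^2$, because
\[
p^{1-s}q^s\log^2(q/p)\le C_\delta(\sqrt p-\sqrt q)^2 .
\]
If $\Lambda'(s)>0$ then $s=\delta$, and if $\Lambda'(s)<0$ then $s=1-\delta$. In both cases comparison with the chord to $1/2$ gives $|\Lambda'(s)|\le CH^2$. Jensen's inequality now yields
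\[
\log|P^n\wedge Q^n|\ge-nJ-4nH^4-C\delta nH^2-(C_\delta nH^2)^{1/2}.
\]
Take $\delta$ and then $H$ small, and bound the square root by $\gamma nH^2/3$ plus a constant.

(ii) As in Huber (1965), let $\psi$ be $\log(q/p)$ truncated to $[-M,M]$, with $\psi=0$ where $p=q=0$. We take $M\ge\max(3,\log D)$. For $0<s<1$ consider
\[
\Delta=\{-\psi p+q(1-e^{-\psi})\}-\{(1-s)p+sq-p^{1-s}q^s\}.
\]
Put $t=q/p$. There are three regions.

If $e^{-M}\le t\le e^M$, then
\[
\Delta/p=(1-s)(t-1-\log t)+(t^s-1-s\log t).
\]
Both terms are non-negative. For $s\le1/2$ the first is at least $(\sqrt t-1)^2/2$. For $s\ge1/2$ the second is at least $\sqrt t-1-\log\sqrt t$. So $\Delta\ge c(\sqrt p-\sqrt q)^2$ when also $t\le D$, with $c$ independent of $M$ and $s$.

If $t<e^{-M}$, then $\Delta\ge(M-2)p\ge(\sqrt p-\sqrt q)^2$.

If $t>e^M$, then $\Delta\ge-(M+1)e^{-M}q\ge-4(M+1)e^{-M}(\sqrt p-\sqrt q)^2$.

Integrate, use C3, and fix $M$ large. Taking the supremum over $s$, we find $\eta>0$ with
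\begin{equation}\label{gap}
-\EE_P\psi+1-\EE_Qe^{-\psi}\ge J+6\eta H^2 .
\end{equation}

Next, $\psi^2(p+q)\le C_M(\sqrt p-\sqrt q)^2$. Hence $\EE_{P'}\psi^2\le C_MH^2$ whenever $H(P,P')\le\delta H$ with $\delta\le1$. For $|u|\le C_M|\psi|$ the Cauchy--Schwarz inequality then gives
\begin{equation}\label{robust}
|\EE_{P'}u-\EE_Pu|\le\|\sqrt{p'}-\sqrt p\|_2\,\|u(\sqrt{p'}+\sqrt p)\|_2\le C_M'\delta H^2 .
\end{equation}
The same holds for $Q$ and $Q'$. Choose $\delta_0$ so that this error is at most $\eta H^2$ for $u=\psi$ and for $u=e^{-\psi}-1$. Put $b=\EE_P\psi+3\eta H^2$. The two assertions about $P'$ follow. By Markov's inequality the probability in the last assertion is at most $\exp\{n(b+\EE_{Q'}e^{-\psi}-1)\}$, and \eqref{gap} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem4}]
Write $\eps=\eps_k$ and $\ell=\ell_k$. Then $n\eps^2\ge\ell$, and every $r_n$-separated pair has $H\ge\eps$. Start with the symmetric matching $\nu$ on $E'$ from Lemma \ref{lem1}, for which $\alpha_n(E')\le2|\nu|$. We restrict it in four steps.

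\emph{Step 1: distant pairs.} Remove the pairs with $H>K\eps$. By \eqref{cover}, a large constant $K$ makes the removed mass at most $Ce^{-K_1\ell}$.

\emph{Step 2: samples that look normal for one of the two parameters.} Fix $\delta>0$ with $2D\delta\le\min(1,\delta_0)$. Take a maximal set of centres in $\Theta$ at mutual distances at least $\delta\eps$. Partition $\Theta$ into Borel cells, each within $\delta\eps$ of its centre. Call an ordered pair of cells $(A,A')$ active if it still carries mass. Each cell occurs in at most $C$ active pairs.

For an active pair choose $r_n$-separated points $\theta_1\in A\cap E'$ and $\theta_2\in A'\cap E'$ at distance at most $K\eps$. Put
\[
B^-=B^-(\theta_1,\delta\eps),\qquad B^+=B^+(\theta_2,\delta\eps).
\]
These are subsets of $E$. All pairs in $B^-\times B^+$ are $r_n$-separated, and their distances lie in $[\eps,(K+1)\eps]$. By C1, both sets have measure at least $c(\mu A+\mu A')$, and they have bounded overlap as the active pair varies.

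Choose a pair of laws $(P,Q)$ in $B^-\times B^+$ whose value $J=J_{A,A'}$ is within $\eta\eps^2/2$ of the supremum of $J$ over that set. Apply Lemma \ref{lem3}(i) with $\gamma=\eta/(2(K+1)^2)$, and then \eqref{pairs}. For large $k$ this gives
\begin{equation}\label{compare}
\sum_{(A,A')\ \mathrm{active}}(\mu A+\mu A')\exp(-nJ_{A,A'}-\eta n\eps^2)\le C\alpha_n(E).
\end{equation}

The members of $A$ and $A'$ are within $(D+2)\delta\eps\le\delta_0H(P,Q)$ of $P$ and $Q$ respectively. Let Lemma \ref{lem3}(ii) supply $(\psi,b)$ for $(P,Q)$, and $(\psi',b')$ for $(Q,P)$. On $A\times A'$ remove the samples for which
\[
\sum_{i\le n}\psi(x_i)\le nb\qquad\text{or}\qquad\sum_{i\le n}\psi'(x_i)\le nb' .
\]
Bound the mass of the first set through the marginal in $(\theta',x)$, and that of the second through the marginal in $(\theta,x)$. Together they have mass at most $(\mu A+\mu A')\exp(-nJ_{A,A'}-2\eta n\eps^2)$. By \eqref{compare}, the total removed in this step is at most $Ce^{-\eta\ell}\alpha_n(E)$.

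\emph{Step 3: samples with large variance.} For $\theta\in A$ we have $\EE_\theta e^{\psi^2}\le1+C\eps^2$. So, for a large constant $K'$,
\[
P_\theta\Big\{\sum_{i\le n}\psi(X_i)^2>K'n\eps^2\Big\}\le e^{-K_1\ell}.
\]
The same holds for $\psi'$ and $\theta'\in A'$. Remove both sets of samples on each active pair. The total loss is at most $Ce^{-K_1\ell}$.

\emph{Step 4: final segments.} What remains is still symmetric in all $n$ observations. Put $j_0=\lceil 4K'/(\eta^2\eps^2)\rceil$. On $A\times A'$ keep only the samples for which
\begin{equation}\label{window}
\frac1j\sum_{i=n-j+1}^n\psi(x_i)\ge b-\eta\eps^2,\qquad
\frac1j\sum_{i=n-j+1}^n\psi'(x_i)\ge b'-\eta\eps^2
\end{equation}
for every $j$ with $j_0\le j\le n/2$. Call the result $\nu_n^*$. It is symmetric in the first $2^{k-1}$ observations.

We claim that this step keeps at least half of the mass. We may suppose $j_0\le n/2$. Fix $\theta$, $\theta'$ and the unordered sample, so that the order is uniformly random. The averages of $\psi$ over the last $j$ observations form a reverse martingale in $j$. Their mean exceeds $b$, by Step 2. At $j=j_0$ their variance is at most $K'\eps^2/j_0\le\eta^2\eps^4/4$, by Step 3. By Doob's inequality, the first condition in \eqref{window} fails for some $j\ge j_0$ with probability at most $1/4$. The same is true of the second. This proves the claim, and with it \eqref{recur}.

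It remains to prove \eqref{forget}. Fix $\theta$ and $j_0\le j\le n/2$. The load $F_n^*(\theta,x)$ vanishes unless one of at most $C$ inequalities holds. These are the first inequality of \eqref{window} for the active pairs whose first cell contains $\theta$, and the second inequality for those whose second cell contains $\theta$. Each involves only the last $j$ observations. In each, the summand is bounded, has variance at most $C\eps^2$ under $P_\theta$, and has mean at least $\eta\eps^2$ below the threshold. By Bernstein's inequality each has probability at most $e^{-cj\eps^2}$. Since $F_n^*\le2$, this gives \eqref{forget}. For $j<j_0$ it holds after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem5}]
Fix $\theta$ and large indices $j\le k-2$. We first bound the correlation of $W_j$ and $W_k$; compare Dembo, Kagan and Shepp (2001). Divide the first $2^{k-1}$ observations into $M=2^{k-j-2}$ groups of size $2^{j+1}$, and evaluate $W_j$ on each group. These $M$ copies are independent. By symmetry they all have the same covariance with $W_k$. Applying the Cauchy--Schwarz inequality to their sum gives
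\[
|\mathrm{Cov}_\theta(W_j,W_k)|\le2^{1-(k-j)/2}(\mathrm{Var}_\theta W_j\,\mathrm{Var}_\theta W_k)^{1/2}.
\]

Let $W$ be a finite sum of the $W_k$ over large indices with $2^k\ge N$, and put $w(\theta)=\EE_\theta W$. Since $\sum_{i\in\mathbb Z}\min(1,2^{1-|i|/2})<10$,
\[
\EE_\theta W^2\le w^2+10C_*w\le(w+5C_*)^2 .
\]
Let $G$ be the event in \eqref{success}. The loads vanish off $E$ and satisfy $\int F_n\,d\PP=2|\nu_n|$. By \eqref{cover} and the Cauchy--Schwarz inequality,
\[
\tfrac12\int w\,d\mu\le\int_E\EE_\theta(W1_G)\,d\mu\le\tfrac14\int(w+5C_*)\,d\mu .
\]
Thus $\int w\,d\mu\le5C_*$ for every such finite sum, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
(a) First let $\mu(E)>0$ and $S(E)<\infty$. Then \eqref{crude} holds. For large $k$ put $m=\lceil\eps_k^{-2}\rceil\le2^k$. Divide $I_k$ into consecutive intervals of $m$ integers, the last possibly shorter. There are at most $\ell_k+1$ of them. Throughout such an interval $[j,j']$, use the estimator of Lemma \ref{lem1} for $j$ observations and radius $r_{j'}$. Let $\nu$ be the associated matching. The integrated probability on $E$ of an error anywhere in the interval is at most $2|\nu|$.

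Remove from $\nu$ the pairs with $H>K\eps_k$, at a cost of at most $Ce^{-K_1\ell_k}$. For $j'<n\le j'+m$, extend the samples to size $n$ by the kernel $P_\theta^{n-j}\wedge P_{\theta'}^{n-j}$. The result is an $(n,r_n)$-matching, since $r_n\le r_{j'}$. By \eqref{lecam} the kernel has mass at least $c$, since $n-j\le2m$. Therefore
\[
|\nu|\le C\alpha_n(E)+Ce^{-K_1\ell_k}.
\]
Average over these $m$ values of $n$, and sum over the intervals. The errors in $I_k$ contribute at most
\[
C\eps_k^2\sum_{2^k\le n\le2^{k+2}}\alpha_n(E)+C\ell_ke^{-K_1\ell_k}.
\]
In this range Lemma \ref{lem2} gives $\eps_k^2\le h_n^2\le Cn^{-1}\log(e/\alpha_n(E))$. So the contributions are summable in $k$, and
\begin{equation}\label{tail}
\PP\{\theta\in E,\ |T_n-g(\theta)|>r_n\text{ for some }n\ge N\}\to0\qquad(N\to\infty).
\end{equation}

Now write $\Theta_r=\bigcup E_j$ with $S(E_j)<\infty$. For each $i$ choose a finite union $G_i$ of disjoint compact sets, each contained in some $E_j$, such that $\mu(\Theta_r\setminus G_i)\le2^{-i}$. These compact sets are at positive mutual distances. By \eqref{birge}, the one nearest to $\tilde\theta_n$ is the correct one except with exponentially small probability. Hence $S(G_i)<\infty$. Choose an estimator for $G_i$, and increasing times $N_i$ at which the probability in \eqref{tail} is at most $2^{-i}$. Use the $i$th estimator for $N_i\le n<N_{i+1}$. The Borel--Cantelli lemma under $\PP$ proves (a).

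(b) Suppose the assertion fails. By Fubini's theorem we may fix the randomization, if there is one. Then, for some $N$, the event
\[
G=\{\theta\notin\Theta_r,\ |T_n-g(\theta)|\le r_n\text{ for all }n\ge N\}
\]
has positive $\PP$-probability. By L\'evy's zero--one law there is $j$ such that $\PP(G\mid\theta,X_1,\dots,X_j)>15/16$ with positive probability. By Fubini's theorem again, a single value $y$ of $(X_1,\dots,X_j)$ has this property for all $\theta$ in a set $E_0\subset\Theta\setminus\Theta_r$ of positive measure. Modify the estimator by replacing its first $j$ observations with $y$. It then satisfies \eqref{success} on $E_0$.

Apply Lemma \ref{lem5} to the symmetric matchings of Lemma \ref{lem1}, with $w_n=2^{-k}$ on $I_k$. Here $W_k\le2$, so the lemma gives $\sum\alpha_n(E_0)/n<\infty$. Hence \eqref{crude} holds.

Choose an integer $m\ge K_1/\eta$ and sets of positive measure
\[
E_m\Subset E_{m-1}\Subset\dots\Subset E_0 .
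\]
Let $\nu_{n,i}^*$, with load $F_{n,i}^*$, be the matching of Lemma \ref{lem4} for $E_i\Subset E_{i-1}$. Put $W_k=\eps_k^2\sum_{n\in I_k}F_{n,i}^*$. If $n'\le n$ both lie in $I_k$, then $n-n'\le n/2$. So \eqref{forget} gives
\[
\EE_\theta W_k^2\le C\eps_k^4\sum_{n'\in I_k}\EE_\theta F_{n',i}^*\sum_{j\ge0}e^{-cj\eps_k^2}\le C\,\EE_\theta W_k .
\]
By Lemma \ref{lem5}, $\sum_k\eps_k^2\sum_{n\in I_k}|\nu_{n,i}^*|<\infty$ for each $i$. Applying \eqref{recur} $m$ times, we get for large $k$ and $n\in I_k$
\[
\alpha_n(E_m)\le C\sum_{i=1}^m|\nu_{n,i}^*|+Ce^{-K_1\ell_k}.
\]
Since $\eps_k^2=2^{-k}\ell_k$, it follows from \eqref{crude} that
\[
\sum_k\frac{\ell_k}{2^k}\sum_{n\in I_k}\alpha_n(E_m)<\infty .
\]
Finally, $\Psi(x)\le(1+z)(x+e^{-z})$ for $x,z\ge0$. Taking $z=K_1\ell_k$ and using \eqref{crude} once more gives $S(E_m)<\infty$. This is impossible, because $E_m$ has positive measure and is disjoint from $\Theta_r$.
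\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(a) Let $a(n,r)$ be the minimax risk at radius $r$. We show that, for $E\subset\Theta$ of positive measure,
\begin{equation}\label{minimax}
\alpha(n,r,E)\le a(n,r)\le\frac{4\alpha(n,r,E)}{\mu(E)}+C'e^{-c'n},
\end{equation}
where $c'$ and $C'$ depend on $f$ and $E$ but not on $r$. The first inequality is clear.

For the second, choose in each coordinate a level at which the quantile of $f$ is unique. Let $\bar\theta$ be the vector of sample quantiles minus the corresponding quantiles of $f$. By Hoeffding's inequality, $|\bar\theta-\theta|$ exceeds a fixed positive number with exponentially small probability, uniformly in $\theta$. Given an estimator $T$, let $T^*(x)$ be the least median of
\[
T(x-\bar\theta+u)-g(u)+g(\bar\theta),
\]
where $u$ is uniform on $E$ and translations act on every observation. Put $u'=u+\theta-\bar\theta$. The displayed quantity differs from $g(\theta)$ by $T(x-\theta+u')-g(u')$.

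Translation is continuous in $L^1$. So when $\bar\theta$ is close enough to $\theta$, we have $u'\in E$ for more than three quarters of the $u\in E$. If $T^*$ errs in that case, then $|T(x-\theta+u')-g(u')|>r$ on at least a quarter of $E$. Since $X-\theta+u'$ is a sample from $P_{u'}$, Markov's inequality proves \eqref{minimax}.

If \eqref{davis} diverges, then $S(E)=\infty$ for every $E$ of positive measure. Apply Theorem \ref{thm1}(b) to countably many translates of $\Theta$ covering $\mathbb R^d$. If \eqref{davis} converges, then $S(\Theta)<\infty$. In the construction leading to \eqref{tail}, with $E=\Theta$, replace each fixed-sample estimator $T$ by $T^*$. The error probabilities on the successive intervals are then summable at every $\theta\in\mathbb R^d$.

(b) Note that $0<J_n\le2h_n^2\to0$. It is enough to prove, for each small $\gamma>0$ and all large $n$, that
\begin{equation}\label{chernoff}
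c_\gamma e^{-(1+\gamma)^2nJ_n}\le a_n\le C_\gamma e^{-(1-2\gamma)nJ_n}.
\end{equation}
For the lower bound choose $v$ with $g(v)>2r_n$ and $J(P_0,P_v)\le(1+\gamma)J_n$. Use $a_n\ge\frac12|P_0^n\wedge P_v^n|$, Lemma \ref{lem3}(i), and $H^2\le J$.

For the upper bound take the matching of Lemma \ref{lem1} on $\Theta$. For large $K$ the pairs with $H>Kh_n$ have mass at most $Ce^{-nJ_n}$; remove them. Form cells of radius $\delta h_n$ as in the proof of Lemma \ref{lem4}. In each active pair $(A,A')$ choose a separated pair $(P,Q)$, with Chernoff number $J\ge J_n$. By concavity there is $s\in[\gamma/2,1-\gamma/2]$ with $\int p^{1-s}q^s\le1-(1-\gamma)J$. Let $\psi$ be $\log(q/p)$ truncated to $[-M,M]$. Both $\EE_Pe^{s\psi}$ and $\EE_Qe^{-(1-s)\psi}$ are at most
\[
\int p^{1-s}q^s+8e^{-\gamma M/2}H^2(P,Q).
\]
Take $M$ large and then $\delta$ small, depending on $\gamma$. By \eqref{robust}, these two expectations are at most $1-(1-2\gamma)J$ throughout $A$ and $A'$ respectively. Split the samples according to the sign of $\sum\psi(x_i)$, and use the corresponding marginal on each part. The mass on $A\times A'$ is then at most $(\mu A+\mu A')e^{-(1-2\gamma)nJ_n}$. Sum over the active pairs and apply \eqref{minimax}.

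(c) Put $\beta_n=|P_0^n\wedge P_{2r_n}^n|$. The two-point bound, with the shift decreasing to $2r_n$, gives $a_n\ge\beta_n/2$. For the converse we use an interval estimator as in Huber (1968). Let $\mathcal L$ be the likelihood, and let $t^*$ be the least maximizer of $t\mapsto\int_t^{t+2r_n}\mathcal L$. This function is log-concave. So for almost every $\theta<t^*$ we have $\mathcal L(\theta+2r_n)\ge\mathcal L(\theta)$, and for almost every $\theta>t^*+2r_n$ we have $\mathcal L(\theta-2r_n)\ge\mathcal L(\theta)$. Each of these two inequalities has $P_\theta$-probability at most $\beta_n$. The estimator $t^*+r_n$ is equivariant and so has constant risk. Fubini's theorem gives $a_n\le2\beta_n$.
\end{proof}

\section{Examples}\label{sec:4}
If the shape of a distribution is known and its rate is not, taking logarithms gives a location model. We measure errors on this logarithmic scale. Call $(r_n)$ \emph{attainable} if \eqref{davis} converges, and write $\log_2n=\log\log n$ and $\log_3n=\log\log_2n$. In each example below, the terms outside the stated range of $r_n$ are $O(e^{-n^c})$, by monotonicity in the radius, and may be ignored.

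\medskip\noindent
\textbf{Example 1: the $M/M/1$ queue.} The logarithm of an exponential variable is log-concave. The model is an exponential family in the rate, so C1--C3 hold. Put $z_n=r_n\sqrt n$. The likelihood ratio test between rates $1$ and $e^{-2r_n}$ compares the sample mean with $1+r_n+O(r_n^2)$. For $z_n\le n^{1/8}$, Cram\'er's moderate deviation theorem and Theorem \ref{thm2}(c) give
\[
a_n\asymp(1+z_n)^{-1}e^{-z_n^2/2}.
\]
So, for either rate, $(r_n)$ is attainable if and only if
\[
\sum\frac{1+z_n}{n}e^{-z_n^2/2}<\infty .
\]
This is Kolmogorov's test. Here no estimator improves on the upper class of the MLE on a set of positive measure.

\medskip\noindent
\textbf{Example 2: uniform service times.} Let $v_i$ be uniform on $[x_0/\phi,x_1/\phi]$, with $0<x_0<x_1$ known, and put $\kappa=x_1/(x_1-x_0)$. The density of $\log v_i$ is log-concave. For a small shift $v$ we have $H^2\asymp|v|$, and each of the two laws has mass of order $|v|$ outside the support of the other. So C1--C3 hold. For $r_n\le n^{-1/2}$,
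\[
|P_0^n\wedge P_{2r_n}^n|=\Big(\frac{x_1e^{-2r_n}-x_0}{x_1-x_0}\Big)^n\asymp e^{-2\kappa nr_n}.
\]
Hence $(r_n)$ is attainable if and only if
\[
\sum\frac{1+nr_n}{n}e^{-2\kappa nr_n}<\infty .
\]
In particular $2\kappa nr_n=\log_2n+c\log_3n$ is attainable exactly when $c>2$. The MLE is $\hat\phi_n=x_1/\max_{i\le n}v_i$. By Barndorff-Nielsen (1961),
\[
\limsup\frac{\kappa n\log(\hat\phi_n/\phi)}{\log_2n}=1\quad\text{a.s.}
\]
Its almost sure error bound is therefore twice the best possible one.

\medskip\noindent
\textbf{Example 3: a service density with a jump.} Let $\log v_i$ have density $f(x-\theta)$. Suppose that $\log f$ is Lipschitz on each open half-line, and that $f$ has unequal limits $f_-$ and $f_+$ at zero. Then $H^2\asymp|v|$ and the likelihood ratios are bounded, so C1--C3 hold. Put
\[
m=\frac{f_+-f_-}{\log(f_+/f_-)},\qquad \kappa=f_\pm-m+m\log\frac m{f_\pm};
\]
both signs give the same $\kappa>0$. We claim that, for $nr_n\le n^{1/8}$,
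\begin{equation}\label{jump}
a_n\asymp(1+nr_n)^{-1/2}e^{-2\kappa nr_n}.
\end{equation}

Let $1\le y\le n^{1/4}$, and let $N$ be binomial with $n$ trials and success probability $(y/n)f_\pm(1+O(y/n))$. By Stirling's formula, both $P(N=\lfloor my\rfloor)$ and the tail of $N$ beyond $my$ are of order $y^{-1/2}e^{-\kappa y}$.

For the lower bound take $y=2nr_n+1$, and compare $P_0$ with $P_{y/n}$. Under $P_0$, condition on there being $\lfloor my\rfloor$ observations in $(0,y/n)$. They contribute $-y(f_+-f_-)+O(1)$ to the log-likelihood ratio. The contribution of the others has conditional mean $y(f_+-f_-)+o(1)$ and variance $o(1)$. So the ratio is bounded below with conditional probability at least $1/2$, and the two-point bound applies.

For the upper bound take the matching of Lemma \ref{lem1} on $\Theta=(0,1)$. Pairs more than $n^{-3/4}$ apart have mass $O(e^{-cn^{1/4}})$. Divide $\Theta$ into cells of length $1/n$. Two cells that carry matched mass have a gap of length $y/n$ between them, where $y$ is an integer and $y\ge2nr_n-2$. Split the samples according to whether the number of observations in this gap exceeds $my$. The mass on this pair of cells is then $O(n^{-1}(1+y)^{-1/2}e^{-\kappa y})$. Summation and the comparison of Bayes and minimax risks give \eqref{jump}.

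Thus $(r_n)$ is attainable if and only if
\[
\sum\frac{(1+nr_n)^{1/2}}{n}e^{-2\kappa nr_n}<\infty .
\]
Now $2\kappa nr_n=\log_2n+c\log_3n$ is attainable exactly when $c>3/2$.

\medskip\noindent
\textbf{Example 4: the traffic intensity, with both rates unknown.} Let $\log u_i$ and $\log v_i$ be uniform on intervals of length one with centres $\theta_1$ and $\theta_2$. The traffic intensity $\rho$ satisfies $\log\rho=\theta_2-\theta_1$. The joint density is symmetric, and $H^2\asymp|\theta_1-\theta_1'|+|\theta_2-\theta_2'|$. So C1--C3 hold.

Given the differences of the observations, the errors of the two midranges are independent and uniform on symmetric intervals. Their difference is then symmetric and unimodal. So the difference of the midranges is a best equivariant estimator, and hence is minimax (Kiefer (1957)). Each midrange error, multiplied by $2n$, has density $\frac12(1-|y|/n)^{n-1}$ on $(-n,n)$. Convolution gives
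\[
a_n\asymp(1+nr_n)e^{-2nr_n}\qquad(r_n\le n^{-1/2}).
\]
Therefore $(r_n)$ is attainable for $\log\rho$ if and only if
\[
\sum\frac{(1+nr_n)^2}{n}e^{-2nr_n}<\infty .
\]
Here $2nr_n=\log_2n+c\log_3n$ is attainable exactly when $c>3$. Every $r_n$-separated pair in this model has testing error $O(e^{-2nr_n})$, which would suggest the threshold $c=2$. So in general the minimax risk in \eqref{davis} cannot be replaced by the error of the hardest two-point test.

\end{document}
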